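\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A short convergence proof for second order asymptotical regularization of an inverse source problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zhang and Gong for Second Order Asymptotical Regularization (SOAR) of an elliptic inverse source problem, with strong instead of weak convergence. The damping is a positive constant or $r/t$ with $r>3$, and the gradient is taken in the source space. One monotonicity inequality covers both dampings, exact and noisy data, and both stopping rules. Neither spectral theory nor Opial's lemma is used. With the total energy discrepancy principle, the stopped solutions converge to an exact source for every threshold parameter $\tau>0$. With Morozov's principle, they do so if $\tau\ge1$ and the flow starts above the threshold and stops when it first reaches it. They also do so for every $\tau>0$ and every root if the initial velocity is zero. Convergence along subsequences holds for all roots and all initial data.

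\medskip\noindent
\emph{Keywords:} Inverse source problems; Asymptotical regularization; Discrepancy principle; Lyapunov functions; Strong convergence.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a source from Cauchy data. Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded connected open set with smooth boundary $\Gamma$, and let $\Omega_0\subset\Omega$ be open and non-empty. Given $g_1$ and $g_2$, we call $p$ an \emph{exact source} if some $u$ satisfies
\begin{equation}\label{BVP}
-\triangle u+u=p\mathbf 1_{\Omega_0}\ \text{ in }\Omega,\qquad
u=g_1,\quad \frac{\partial u}{\partial\mathbf n}=g_2\ \text{ on }\Gamma .
\end{equation}
The source space is $P=L^2(\Omega_0)$ or $H^1(\Omega_0)$. Sources and data are real. We assume throughout that $P$ contains an exact source, and that the measured data satisfy $\|g_j^\delta-g_j\|_{L^\infty(\Gamma)}\le\delta$, where $g_j\in L^\infty(\Gamma)$, $j=1,2$.

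The coupled complex boundary method of \citet{Cheng} minimizes $V(p)=\frac12\|u_{im}(p)\|^2_{L^2(\Omega)}$, where $u=u_{re}+iu_{im}$ solves
\begin{equation}\label{CCB}
-\triangle u+u=p\mathbf 1_{\Omega_0}\ \text{ in }\Omega,\qquad
\frac{\partial u}{\partial\mathbf n}+iu=g_2^\delta+ig_1^\delta\ \text{ on }\Gamma .
\end{equation}
This problem is ill-posed. \citet{ZG} regularize it by stopping the flow
\begin{equation}\label{flow}
\ddot p^\delta+\eta(t)\dot p^\delta+\nabla V(p^\delta)=0,\qquad
p^\delta(t_0)=p_0\in P,\quad \dot p^\delta(t_0)=\dot p_0\in P,
\end{equation}
at a time $T^*(\delta)$ given by Morozov's principle or by a total energy principle. Their main result (Theorem 4.3; we use the numbering of the arXiv version) states that $p^\delta(T^*(\delta))$ converges weakly to an exact source as $\delta\to0$, for constant $\eta\ge1$ and for $\eta=r/t$ with $r>3$.

Their proof treats the two dampings separately. It uses several Lyapunov functions, two lemmas on differential inequalities and Opial's lemma. One step also needs a further argument: when $T^*(\delta)\to\infty$, an intermediate time is chosen close to $T^*(\delta)$ and is then held fixed as $\delta\to0$.

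A second approach is spectral. \citet{ZH} treat constant damping and injective compact operators. They compute the filter functions in the overdamped, underdamped and critical regimes, and analyse both stopping rules under source conditions. \citet{Bot} and \citet{GHZ} develop the filter theory for flows starting from rest, including the damping $r/t$, which leads to Bessel functions. These works yield convergence rates for the source, which we do not consider.

For first order methods there is a more direct route \citep{Tautenhahn,HNS}. The error decreases until the discrepancy principle is met, so the error at the stopping time is bounded by the error at a fixed earlier time. The solutions of \eqref{flow} may oscillate, and their error need not decrease. We show that nevertheless
\begin{equation}\label{intro}
\|p^\delta(T)-z\|\le\|p^\delta(s)-z\|+\frac{3R^\delta(s)}{2\eta(s)}
\qquad\text{if } s\le T \text{ and } 2V(z)\le R^\delta(T)^2,
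\end{equation}
where $(R^\delta)^2=2V(p^\delta)+\|\dot p^\delta\|^2$. Convergence for exact and for noisy data then follows by choosing $z$.

The ingredients have clear precedents. The Lyapunov computation behind \eqref{intro} is that of \citet{May}, who builds on \citet{CF} and takes $z$ to be a minimizer. For the discrete Nesterov scheme, \citet{HR} observe that an energy anchored at an exact solution stays non-negative while the residual exceeds the noise level. The use of symmetry to obtain strong convergence goes back to \citet{Bruck}; see \citet{Alvarez} and \citet{ACPR} for second order flows. The passage to noisy data follows \citet{HNS}, as it does in \citet{ZG}. Our contribution is the inequality \eqref{intro}, valid for every $z$ below the current energy level, and the reduction of the theorem to it.

Section 2 proves \eqref{intro}. Sections 3 and 4 apply it to exact and to noisy data, and Section 5 concludes. Appendix A extends the result to thresholds $\tau\le1$. Appendix B shows by examples why two conventions in the statement are needed. For the usual range $\tau>1$, the proof uses neither appendix.

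\section{Properties of the second order flow}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner products and norms of both $P$ and $L^2(\Omega)$. The symmetric bilinear form
\[
a(u,\psi)=\int_\Omega(\nabla u\cdot\nabla\psi+u\psi)\,dx+i\int_\Gamma u\psi\,ds
\]
on $H^1(\Omega;\mathbb C)$ satisfies $\operatorname{Re}a(u,\bar u)=\|u\|_{H^1}^2$. By the trace and Lax--Milgram theorems, the problem
\[
a(u,\psi)=\int_\Omega f\psi\,dx+\int_\Gamma g\psi\,ds\qquad\forall\psi\in H^1(\Omega;\mathbb C)
\]
has a unique solution $u=U(f,g)$, and $U$ is bounded and linear from $L^2(\Omega;\mathbb C)\times L^2(\Gamma;\mathbb C)$ to $H^1(\Omega;\mathbb C)$. Put
\[
Kp=\im U(p\mathbf 1_{\Omega_0},0),\qquad y^\delta=-\im U(0,g_2^\delta+ig_1^\delta).
\]
We drop the superscript for exact data ($\delta=0$). Then $K:P\to L^2(\Omega)$ is bounded and linear, and
\begin{equation}\label{linear}
u_{im}(p)=Kp-y^\delta,\qquad \nabla V(p)=K^*(Kp-y^\delta),\qquad \|y^\delta-y\|\le C_0\delta
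\end{equation}
for a constant $C_0=C_0(\Omega)>0$, which we fix. A real function satisfies the boundary condition in \eqref{CCB} with exact data if and only if it satisfies both boundary conditions in \eqref{BVP}. Hence the exact sources are the solutions of $Kp=y$.

\begin{remark}\label{gradient}
For real $f$ and $w=U(f,0)$, the symmetry of $a$ gives
\begin{equation}\label{adjoint}
(f,Kq)=\im a\big(w,U(q\mathbf 1_{\Omega_0},0)\big)=\int_{\Omega_0}q\,w_{im}\,dx\qquad\forall q\in P.
\end{equation}
Take $f=u_{im}(p)$. For $P=L^2(\Omega_0)$ we get $\nabla V(p)=w_{im}|_{\Omega_0}$, so \eqref{flow} is the system in Definition 2.2 of \citet{ZG}. For $P=H^1(\Omega_0)$, the gradient is the Riesz representative of \eqref{adjoint} in $P$, as their energy identities in the norm of $P$ require. If $w_{im}$ itself is used instead, the flow is the $L^2$ flow. Our results then hold in $L^2(\Omega_0)$, while even weak convergence in $H^1(\Omega_0)$ can fail (Appendix B).
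\end{remark}

From now on, either $\eta>0$ is constant and $t_0=0$, or $\eta=r/t$ with $r>3$ and $t_0=1$. In both cases $b=1/\eta$ has a constant derivative $\beta\in[0,1/3)$. By \eqref{linear}, equation \eqref{flow} is a linear differential equation with bounded coefficients, so it has a unique solution $p^\delta\in C^2([t_0,\infty),P)$. Define
\[
R^\delta(t)=\big(\|Kp^\delta(t)-y^\delta\|^2+\|\dot p^\delta(t)\|^2\big)^{1/2}.
\]
This function is non-increasing, since \eqref{flow} gives
\begin{equation}\label{energy}
\frac{d}{dt}(R^\delta)^2=-2\eta\|\dot p^\delta\|^2 .
\end{equation}
The difference $v=p^\delta-p$ solves the same equation with datum $y^\delta-y$ and zero initial values. Applying \eqref{energy} to $v$, we obtain
\begin{equation}\label{stab}
\|Kv(t)-(y^\delta-y)\|^2+\|\dot v(t)\|^2\le C_0^2\delta^2 .
\end{equation}
In particular, $\dot p^\delta\to\dot p$, $p^\delta\to p$ and $R^\delta\to R$ uniformly on bounded intervals as $\delta\to0$.

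The following lemma contains the main estimate.

\begin{lemma}\label{key}
Let $\delta\ge0$, $z\in P$ and $\varepsilon=\|Kz-y^\delta\|$.
\begin{itemize}
\item[(i)] If $\varepsilon\le R^\delta(T)$, then
\[
\|p^\delta(T)-z\|\le\|p^\delta(s)-z\|+\tfrac32\,b(s)R^\delta(s)\qquad\text{for } t_0\le s\le T.
\]
\item[(ii)] If $\varepsilon\le R^\delta(t)$ for all $t$, then $t\,b(t)\big(R^\delta(t)^2-\varepsilon^2\big)\to0$ as $t\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h=\|p^\delta-z\|^2$ and $W=(R^\delta)^2-\varepsilon^2$. We compute as in \citet{May}. By \eqref{flow}, the convexity of $V$ and \eqref{energy},
\begin{align*}
\ddot h+\eta\dot h&=2\|\dot p^\delta\|^2+2\big(\nabla V(p^\delta),z-p^\delta\big)\\
&\le2\|\dot p^\delta\|^2+2V(z)-2V(p^\delta)
=3\|\dot p^\delta\|^2-W=-\tfrac32b\dot W-W .
\end{align*}
After multiplication by $b$, this reads
\begin{equation}\label{F}
\dot F\le-(1-3\beta)\,bW,\qquad\text{where } F=b\dot h+(1-\beta)h+\tfrac32b^2W .
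\end{equation}

(i) Since $W$ is non-increasing, $W\ge0$ on $[s,T]$. Thus $F$ is non-increasing there. Let $h$ attain its maximum over $[s,T]$ at $t$. If $t=s$, there is nothing to prove. Otherwise $\dot h(t)\ge0$, and so
\[
(1-\beta)h(T)\le(1-\beta)h(t)\le F(t)\le F(s).
\]
Now use $\dot h\le2\sqrt h\,R^\delta$, $W\le(R^\delta)^2$ and $1/(1-\beta)\le3/2$ to get
\[
h(T)\le\Big[h+3\sqrt h\,bR^\delta+\tfrac94(bR^\delta)^2\Big](s)
=\Big(\sqrt{h(s)}+\tfrac32b(s)R^\delta(s)\Big)^2 .
\]

(ii) Here $W\ge0$ and $F$ is non-increasing on $[t_0,\infty)$. If $F$ took a value $-c<0$, then $\dot h\le-c\eta$ from that time on. This is impossible, because $h\ge0$ and $\int_{t_0}^\infty\eta=\infty$. Hence $F\ge0$, and \eqref{F} shows that $bW$ is integrable. On $[t/2,t]$ we have $b\ge b(t)/2$ and $W\ge W(t)$. Therefore $t\,b(t)W(t)\le4\int_{t/2}^t bW\to0$.
\end{proof}

\section{Convergence for exact boundary data}

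In this section $\delta=0$. We write $\gamma(t)=\frac32b(t)R(t)$.

\begin{theorem}\label{exact}
As $t\to\infty$, we have $\gamma(t)\to0$, and $p(t)$ converges strongly in $P$ to an exact source $p^\dagger$.
\end{theorem}

\begin{proof}
Fix an exact source $q$ and put $e(t)=p(t)-q$. Since $b(t)=O(t)$, Lemma \ref{key}(ii) with $z=q$ gives $\gamma(t)\to0$, and hence $R(t)\to0$.

Apply Lemma \ref{key}(i) with $z=q$, and then with the reflected point $z=q-e(T)$, whose residual is $\|Ke(T)\|\le R(T)$. For $s\le T$ this gives
\[
\|e(T)\|\le\|e(s)\|+\gamma(s),\qquad 2\|e(T)\|\le\|e(s)+e(T)\|+\gamma(s).
\]
By the first inequality, $\|e\|$ is bounded and $\limsup\|e\|\le\liminf\|e\|$, so $\|e(t)\|$ has a finite limit $\ell$. By the second, $\liminf\|e(s)+e(T)\|\ge2\ell$ as $T\ge s\to\infty$. Consequently,
\[
\|e(T)-e(s)\|^2=2\|e(T)\|^2+2\|e(s)\|^2-\|e(s)+e(T)\|^2\to0 .
\]
Thus $p(t)$ converges to some $p^\dagger\in P$, and $Kp^\dagger=y$ because $R(t)\to0$.
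\end{proof}

\begin{remark}
Theorem \ref{exact} contains Theorems 3.1 and 3.2 of \citet{ZG}. Lemma \ref{key}(ii) also gives $V(p(t))=o(t^{-1})$ for constant damping and $V(p(t))=o(t^{-2})$ for $\eta=r/t$.
\end{remark}

\section{Convergence for noisy boundary data}

Let $p^\dagger$ be the limit in Theorem \ref{exact}, and fix $\tau>0$. Morozov's discrepancy function and the total energy discrepancy function are
\[
\chi(T)=\|Kp^\delta(T)-y^\delta\|-C_0\tau\delta,\qquad
\chi_{TE}(T)=R^\delta(T)^2-C_0^2\tau^2\delta^2 .
\]
Every root $T^*$ of either function satisfies
\begin{equation}\label{root}
\|Kp^\delta(T^*)-y^\delta\|\le C_0\tau\delta\le R^\delta(T^*).
\end{equation}
We first choose the point $z$ for Lemma \ref{key}.

\begin{proposition}\label{anchor}
There are $z^\delta\in P$, $\delta>0$, such that $\|Kz^\delta-y^\delta\|<C_0\tau\delta$ and $z^\delta\to p^\dagger$ as $\delta\to0$.
\end{proposition}

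For $\tau>1$, which is the range in which \citet[Lemma 4.1]{ZG} obtain a stopping time, simply take $z^\delta=p^\dagger$. The case $\tau\le1$ is proved in Appendix A.

By Lemma \ref{key}(ii), $R^\delta$ either falls below $\|Kz^\delta-y^\delta\|$ or converges to it. So $\chi$ and $\chi_{TE}$ are eventually negative, and each has a root if it is non-negative at $t_0$. We can now prove the main result.

\begin{theorem}[Convergence for noisy data]\label{main}
Let $\eta>0$ be constant or $\eta=r/t$ with $r>3$, and let $\tau>0$. For small $\delta>0$, let $T^*(\delta)$ be any root of $\chi$ or of $\chi_{TE}$. The following hold in the norm of $P$.
\begin{itemize}
\item[(i)] Every sequence $\delta_n\to0$ has a subsequence along which $p^\delta(T^*(\delta))$ converges to an exact source.
\item[(ii)] If $\chi_{TE}$ is used, then $p^\delta(T^*(\delta))\to p^\dagger$ as $\delta\to0$. The same holds for $\chi$ if $\dot p_0\perp\ker K$, or if $Kp(t)\ne y$ for all $t\ge t_0$.
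\item[(iii)] Suppose that $Kp(t)=y$ for some $t$, and let $t_1$ be the first such time. If $\tau\ge1$, $\chi(t_0)\ge0$ and $T^*(\delta)$ is the first root of $\chi$, then $p^\delta(T^*(\delta))$ converges to the exact source $p(t_1)$ as $\delta\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta_n\to0$. Passing to a subsequence, we may assume that $T_n=T^*(\delta_n)\to\bar T\in[t_0,\infty]$.

Suppose that $\bar T=\infty$, and fix $s\ge t_0$. By \eqref{root}, Lemma \ref{key}(i) applies with $z=z^{\delta_n}$. For large $n$ it gives
\[
\|p^{\delta_n}(T_n)-z^{\delta_n}\|\le\|p^{\delta_n}(s)-z^{\delta_n}\|+\tfrac32b(s)R^{\delta_n}(s).
\]
Letting $n\to\infty$ and using \eqref{stab}, we find
\[
\limsup_{n\to\infty}\|p^{\delta_n}(T_n)-p^\dagger\|\le\|p(s)-p^\dagger\|+\gamma(s).
\]
By Theorem \ref{exact}, the right-hand side tends to $0$ as $s\to\infty$. Hence $p^{\delta_n}(T_n)\to p^\dagger$.

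If $\bar T<\infty$, then $p^{\delta_n}(T_n)\to p(\bar T)$ by \eqref{stab}, and $Kp(\bar T)=y$ by \eqref{root}. This proves (i).

For (ii), it suffices to show that $p(\bar T)=p^\dagger$ whenever $\bar T<\infty$. This case does not occur if $Kp(t)\neq y$ for all $t$. If $\chi_{TE}$ is used, then $R(\bar T)=0$. So $R$, and with it $\dot p$, vanishes on $[\bar T,\infty)$, and $p(\bar T)=p^\dagger$. If $\dot p_0\perp\ker K$, then for each $q\in\ker K$ the function $\phi=(\dot p,q)$ satisfies $\dot\phi+\eta\phi=0$ and $\phi(t_0)=0$, so $\phi\equiv0$. Thus $p(\bar T)-p^\dagger$ is orthogonal to $\ker K$. It also belongs to $\ker K$, so it is zero.

For (iii), inequality \eqref{stab} at $t_1$ gives $\|Kp^\delta(t_1)-y^\delta\|\le C_0\delta$. Hence $\chi(t_1)\le0$ and $T^*(\delta)\le t_1$. Every limit $\bar T$ therefore satisfies $\bar T\le t_1$ and $Kp(\bar T)=y$, which forces $\bar T=t_1$.
\end{proof}

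\begin{remark}
(a) Assume, as in Lemma 4.1 of \citet{ZG}, that $\tau>1$ and that the discrepancy function is non-negative at $t_0$. By (ii) and (iii), the solutions stopped at its first root always converge strongly to an exact source as $\delta\to0$. This gives their Theorem 4.3. That theorem does not say which root of $\chi$ is meant. The choice can matter only if $\dot p_0\not\perp\ker K$ and the exact trajectory passes through an exact source. In that case some convention is necessary even for weak convergence (Appendix B).

(b) Our $\chi_{TE}$ follows their definition, in which the squared residual carries no factor $\frac12$. With that factor, a root satisfies $C_0\tau\delta\le R^\delta(T^*)\le\sqrt2\,C_0\tau\delta$, and the same proof applies.
\end{remark}

\section{Conclusions}

Up to the stopping time, the error of SOAR is monotone apart from the term $3R^\delta(s)/(2\eta(s))$. For exact data this term tends to zero as $s\to\infty$. Both facts come from the single inequality \eqref{F}. They allow the classical argument for first order methods to be used for constant damping and for $r/t$ with $r>3$ at once, and they give strong convergence without source conditions. We have treated only the continuous flow, not its discretization.

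\appendix

\section*{Appendix A. Proof of Proposition \ref{anchor} for $\tau\le1$}

\citet{ZG} use small values of $\tau$ in their experiments. Such values are admissible because \eqref{CCB} smooths the noise. A related effect for averaged random measurements appears in \citet{HJP}.

The set $N=\{(y^\delta-y)/\delta:\delta>0\}$ is bounded in $H^1(\Omega)$, so its closure $\overline N$ in $L^2(\Omega)$ is compact. We claim that $\overline N$ lies in the closure of the range of $K$.

Let $f\in L^2(\Omega)$ be orthogonal to that range, and put $w=U(f,0)$. By \eqref{adjoint}, $w_{im}=0$ in $\Omega_0$. Since $f$ is real, $\triangle w_{im}=w_{im}$ in $\Omega$. So $w_{im}$ is analytic, and it vanishes on the connected set $\Omega$. Thus $w$ is real, and $\int_\Gamma w^2ds=\im a(w,w)=\im\int_\Omega fw\,dx=0$. It follows that for every $g$,
\[
\int_\Omega f\,U(0,g)\,dx=a\big(w,U(0,g)\big)=\int_\Gamma gw\,ds=0 .
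\]
Taking imaginary parts gives $f\perp N$, which proves the claim.

By compactness, $\overline N$ is covered by finitely many open balls of radius $C_0\tau$ with centres $Kq_1,\dots,Kq_m$. For each $\delta$, choose $j$ such that the $j$th ball contains $(y^\delta-y)/\delta$, and set $z^\delta=p^\dagger+\delta q_j$. Then $\|Kz^\delta-y^\delta\|<C_0\tau\delta$ and $\|z^\delta-p^\dagger\|\le\delta\max_j\|q_j\|$. \qed

\section*{Appendix B. Two examples}

\textbf{Example 1} (the choice of the root). Let $\eta=r/t$, and let the exact and the measured data be zero. The operator $K$ is compact. It is non-zero, because Green's formula gives $\int_{\Omega_0}q\,e^{x_1}dx=0$ for all $q\in\ker K$. Choose $p_0\ne0$ with $K^*Kp_0=\sigma^2p_0$ and $\sigma>0$. Let $\dot p_0=\varphi-\triangle\varphi$ with $0\ne\varphi\in C_c^\infty(\Omega_0)$, so that $0\neq\dot p_0\in\ker K$. Then
\[
p^\delta(t)=\alpha(t)p_0+\frac{1-t^{1-r}}{r-1}\,\dot p_0,\qquad
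\ddot\alpha+\frac rt\dot\alpha+\sigma^2\alpha=0,\quad\alpha(1)=1,\quad\dot\alpha(1)=0 .
\]
The solution of this Bessel-type equation has infinitely many zeros, all isolated. Let $t_1<t_2$ be two of them. As $\delta\to0$, the function $\chi=|\alpha|\,\|Kp_0\|-C_0\tau\delta$ has roots tending to $t_1$ and roots tending to $t_2$. Alternating between them produces two different cluster points $p(t_1)\ne p(t_2)$. So an arbitrary choice of roots need not give a weak limit.

\medskip\noindent
\textbf{Example 2} (the choice of the gradient). Let $\Omega$ be the unit disc and $\Omega_0=\{x\in\Omega:x_2\ne0\}$. Take the noise-free data generated by $g_2=0$ and the source $q=\operatorname{sign}x_2\in H^1(\Omega_0)$. Run the flow driven by $w_{im}$ from $p_0=\dot p_0=0$. By Theorem \ref{main}(ii), the stopped solutions converge in $L^2(\Omega_0)$ to an exact source $p^\dagger$. Every $w_{im}$ solves $\triangle v=v$ in $\Omega$. Hence so do $p(t)$ and $p^\dagger$, and $p^\dagger$ is smooth in $\Omega$.

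Use polar coordinates $(\rho,\theta)$, and put $f_k=2^kk!\,I_k$, where $I_k$ is the modified Bessel function. Its power series gives $\rho^k\le f_k(\rho)\le2\rho^k$ on $[0,1]$. The function $f_k\sin k\theta$ solves $\triangle v=v$, so by Green's formula it has the same $L^2$ product with the two exact sources $p^\dagger$ and $q$.

Suppose that $p^\dagger\in H^1(\Omega_0)$. Then $\partial_\theta p^\dagger\in L^2(\Omega)$, and for odd $k$,
\[
(\partial_\theta p^\dagger,f_k\cos k\theta)=k\,(q,f_k\sin k\theta)=4\int_0^1f_k\,\rho\,d\rho\ge\frac4{k+2},
\qquad\|f_k\cos k\theta\|^2\le\frac{2\pi}{k+1}.
\]
The functions $f_k\cos k\theta$ are orthogonal and $\sum_{k\text{ odd}}(k+1)/(k+2)^2=\infty$, which contradicts Bessel's inequality. Thus $p^\dagger\notin H^1(\Omega_0)$, and the stopped solutions have no weak limit in $H^1(\Omega_0)$.

\end{document}
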